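\documentclass[a4paper,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\AX}{\mathsf{AX}}\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AF}{\mathsf{AF}}\newcommand{\EF}{\mathsf{EF}}
\newcommand{\AG}{\mathsf{AG}}\newcommand{\EG}{\mathsf{EG}}
\newcommand{\AU}{\mathsf{AU}}\newcommand{\EU}{\mathsf{EU}}
\newcommand{\CTLSAT}{\textup{CTL-SAT}}
\newcommand{\FPT}{\mathbf{FPT}}\newcommand{\NP}{\mathbf{NP}}
\newcommand{\Wone}{\mathbf{W}[1]}
\newcommand{\td}{\mathrm{td}}\newcommand{\pw}{\mathrm{pw}}
\newcommand{\scan}{\mathit{scan}}\newcommand{\tick}{\mathit{tick}}

\title{Parameterized Complexity of CTL:\\ A Short Proof of the Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the classification, due to L\"uck, Meier, and
Schindler, of the operator fragments of CTL satisfiability parameterized by the
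sum of formula pathwidth and temporal depth. The fragments with no operators
other than AX and EX are in FPT by a dynamic program that does not need
Courcelle's theorem. For all other fragments a direct reduction from SAT shows
NP-hardness at temporal depth two and constant pathwidth. This implies
W[1]-hardness, and it covers the fragment AF, which the original classification
left open.
\end{abstract}

\section{Introduction}

The computation tree logic CTL of Clarke and Emerson \cite{ce81} is a standard
language for specifying the behavior of programs. Deciding whether a
specification has a model is complete for exponential time \cite{fl79,eh85}. It
is therefore natural to ask which temporal operators, and which features of a
formula, are responsible for this cost.

Parameterized complexity \cite{df99} makes the second question precise. L\"uck,
Meier, and Schindler \cite{lms15} took as parameter the pathwidth of a formula
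plus its temporal depth. Their main theorem concerns formulas whose operators
come from a set $T$. It states that satisfiability is fixed-parameter tractable
for $T=\emptyset$ and $T=\{\AX\}$, and $\Wone$-hard as soon as $T$ contains
$\AG$, or $\AU$, or both $\AX$ and $\AF$. They obtain the upper bound from a
family of monadic second order formulas and a version of Courcelle's theorem.
The lower bounds come from four reductions, each of which simulates counters for
a partitioned weighted satisfiability problem.

In this work we prove the theorem with less machinery. For the upper bound we
observe that two models of bounded depth can be glued together if they agree on
their common labels. Satisfiability then becomes a reachability problem. For the
lower bounds we start from plain SAT and spread the assignment over time: one
proposition shows the values of the variables one after the other, and each
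clause reads this stream on its own. The clauses share only three propositions,
so the pathwidth is constant, and nothing has to be counted. The construction
works with $\AG$ alone and with $\AF$ alone. The latter case, which is left open
in \cite{lms15}, implies the cases $\AU$ and $\{\AX,\AF\}$ at once.

\paragraph{Related work.}
Both halves of the proof in \cite{lms15} build on Praveen's results for modal
logic \cite{prav13}. The classification was later extended to further temporal
logics and graph representations \cite{lm15,lms17}. Several of our ingredients
are known from other settings. Our types are a variant of Fine's modal normal
forms \cite{fine75}, and the gluing lemma is a simple case of the amalgamation
behind uniform interpolation, see Visser \cite{vis96}. Joining partial solutions
along a decomposition is standard in constraint satisfaction \cite{dp89}.
Replacing many propositions by a few that are read at different worlds is a
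technique of Halpern \cite{hal95} and of Demri and Schnoebelen \cite{ds02}. An
alternating proposition serves as a substitute for the next operator in
\cite{ds02} and in \cite[Lemma~7]{lms15}. Finally, L\"uck \cite{lueck18} uses
pending $\AF$-formulas along an $\EG$-path, and models with looping side exits,
to prove PSPACE-hardness of the $\AF$ fragment at depth two, without a bound on
the pathwidth. We use both devices as well.

\section{Preliminaries}

We rely on three standard results: the $\NP$-completeness of SAT for formulas in
CNF, the $\Wone$-hardness of \textsc{Clique}, and an algorithm that finds path
decompositions. Everything else is proved below.

\subsection{Complexity Theory}
A parameterized problem is a language together with a function $\kappa$ that
assigns a number to each input. It belongs to $\FPT$ if it can be decided in time
$f(\kappa(x))\cdot|x|^{O(1)}$ for some computable $f$. An \emph{fpt-reduction} is
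a many-one reduction with such a running time for which the new parameter is
bounded by a computable function of the old one. \textsc{Clique}, parameterized
by the size of the clique, is $\Wone$-hard under these reductions \cite{df99}.

\subsection{Pathwidth}
A \emph{path decomposition} of a finite relational structure $\mathcal A$ is a
sequence of sets of elements, called \emph{bags}, with two properties. The
entries of each tuple of each relation lie in a common bag, and the bags
containing a given element form a nonempty interval of the sequence. Its
\emph{width} is the largest bag size minus one, and $\pw(\mathcal A)$ is the
least possible width. Given a graph with $n$ vertices and pathwidth $k$, a path
decomposition of width $k$ can be found in time $f(k)\cdot n^{O(1)}$ for a
computable $f$ \cite{bod96,bk96}.

\subsection{Logic}
CTL formulas are built from propositions and $\top,\bot$ by $\neg,\land,\lor$,
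the unary operators $\AX,\EX,\AF,\EF,\AG,\EG$, and the binary operators
$\AU,\EU$. We write $\alpha\to\beta$ for $\neg\alpha\lor\beta$. A \emph{Kripke
structure} is a finite directed graph whose vertices, the \emph{worlds}, are
labeled with sets of propositions and have at least one successor each. An
infinite path $\pi(0),\pi(1),\dots$ satisfies
\begin{itemize}
\item $\mathsf X\psi$ if $\pi(1)\models\psi$,
\item $\mathsf F\psi$ if $\pi(i)\models\psi$ for some $i\ge0$,
\item $\mathsf G\psi$ if $\pi(i)\models\psi$ for all $i\ge0$,
\item $\chi\mathsf U\psi$ if, for some $i\ge0$, $\pi(i)\models\psi$ and
  $\pi(j)\models\chi$ for all $j<i$.
\end{itemize}
The prefixes $\mathsf A$ and $\mathsf E$ require this of all paths, respectively
of some path, from the current world. A formula is \emph{satisfiable} if it holds
at some world of some Kripke structure. For a set $T$ of operators, $\CTLSAT(T)$
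is the satisfiability problem for formulas whose operators all belong to $T$. As
in \cite{lms15}, the Boolean connectives are unrestricted. The \emph{temporal
depth} $\td(\varphi)$ is the maximal nesting depth of operators in $\varphi$.

\section{Parameterized Complexity of CTL-SAT(T)}

We represent a formula $\varphi$ by the structure $\mathcal A_\varphi$ of
\cite{lms15}. It is the syntax tree of $\varphi$ in which all leaves carrying the
same proposition are merged. We call its elements \emph{nodes} and identify each
node with the subformula it represents. A node is linked to each of its arguments
by a binary relation, except that an until node forms one triple with its two
arguments. All other relations are unary and do not affect the pathwidth. The
parameter is $\kappa(\varphi)=\pw(\mathcal A_\varphi)+\td(\varphi)$.

The following theorem contains \cite[Theorem~1]{lms15}.

\begin{theorem}\label{thm:main}
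Let $T$ be a set of CTL operators. With the parameter $\kappa$, the problem
$\CTLSAT(T)$ is
\begin{enumerate}
\item in $\FPT$ if $T\subseteq\{\AX,\EX\}$, and
\item $\Wone$-hard otherwise. In this case it is even $\NP$-hard for formulas of
  temporal depth at most two and pathwidth bounded by an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
The two parts are Corollaries~\ref{cor:fpt} and~\ref{cor:hard} below. \qed
\end{proof}

\subsection*{Tractable fragments of CTL-SAT}

Let $B$ be a finite set. A \emph{$B$-type of height $0$} is a pair
$(a,\emptyset)$ with $a\subseteq B$. A \emph{$B$-type of height $h+1$} is a pair
$(a,S)$, where $a\subseteq B$ and $S$ is a nonempty set of $B$-types of height
$h$. One may think of a world with label $a$ and set of successors $S$. The
\emph{restriction} of a type to $C\subseteq B$ is defined recursively by
\[
 (a,S)|_C:=\bigl(a\cap C,\ \{t|_C : t\in S\}\bigr).
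\]
Clearly $(t|_C)|_D=t|_D$ for $D\subseteq C$. A $B$-type and a $C$-type of the
same height \emph{agree} if their restrictions to $B\cap C$ are equal.

\begin{lemma}\label{lem:glue}
If a $B$-type $t$ and a $C$-type $t'$ agree, then there is a $(B\cup C)$-type $u$
with $u|_B=t$ and $u|_C=t'$.
\end{lemma}

\begin{proof}
We use induction on the height. Let $t=(a,S)$ and $t'=(a',S')$. Agreement means
that $a\cap C=a'\cap B$, that every member of $S$ agrees with some member of
$S'$, and that every member of $S'$ agrees with some member of $S$. Glue each
agreeing pair in $S\times S'$ by the induction hypothesis, and let $S''$ be the
set of the results; at height $0$ it is empty. Then $u=(a\cup a',S'')$ has the
required restrictions. \qed
\end{proof}

Now let $\varphi$ be a formula with operators from $\{\AX,\EX\}$. Let $U$ be its
set of nodes and $d=\td(\varphi)$. For $g\in U$, let $N(g)$ consist of $g$ and its
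at most two arguments. If $N(g)\subseteq B\subseteq U$, we say that a $B$-type
$(a,S)$ \emph{respects} $g$ if all members of $S$ respect $g$ and the following
conditions hold.
\begin{itemize}
\item If $g$ is a constant or a Boolean connective, then its truth table is obeyed
  when exactly the nodes in $a$ are regarded as true.
\item If $g=\AX g'$ (resp.\ $g=\EX g'$) and $S\neq\emptyset$, then $g\in a$ iff
  $g'\in a'$ for all (resp.\ for some) $(a',S')\in S$.
\end{itemize}
These conditions mention only nodes in $N(g)$. Hence, for
$N(g)\subseteq C\subseteq B$,
\begin{equation}\label{eq:local}
 t\text{ respects }g\quad\Longleftrightarrow\quad t|_C\text{ respects }g.
\end{equation}
Call a $B$-type $(a,S)$ \emph{good} if it has height $d$, respects every $g$ with
$N(g)\subseteq B$, and satisfies $\varphi\in a$ in case $\varphi\in B$.

\begin{lemma}\label{lem:type}
The formula $\varphi$ is satisfiable iff there is a good $U$-type.
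\end{lemma}

\begin{proof}
For a world $w$ of a Kripke structure let $a_w$ be the set of nodes true at $w$.
Put $t_0(w)=(a_w,\emptyset)$ and
$t_{h+1}(w)=(a_w,\{t_h(v): v\text{ is a successor of }w\})$. These types respect
all nodes, so $t_d(w)$ is good if $w\models\varphi$.

Conversely, take as worlds the $U$-types of height at most $d$ that respect all
nodes. Label $(a,S)$ with the propositions in $a$. Its successors are the members
of $S$; if $S=\emptyset$, it gets a loop. By induction on $g$, a world $(a,S)$ of
height at least $\td(g)$ satisfies $g$ iff $g\in a$. Indeed, for propositions
this is the labeling, and for constants and Boolean connectives it follows from
the first condition above. For $\AX g'$ and $\EX g'$ it follows from the second,
since $S$ is nonempty and its members have height at least $\td(g')$. Thus a good
$U$-type is a world that satisfies $\varphi$. \qed
\end{proof}

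\begin{corollary}\label{cor:fpt}
For $T\subseteq\{\AX,\EX\}$, the problem $\CTLSAT(T)$ with parameter $\kappa$ is
in $\FPT$.
\end{corollary}

\begin{proof}
Compute a path decomposition of $\mathcal A_\varphi$ of width
$k=\pw(\mathcal A_\varphi)$, and replace each bag $D$ by $\bigcup_{g\in D}N(g)$.
The new bags $B_1,\dots,B_L$ have size at most $q=3(k+1)$, and every $N(g)$ is
contained in one of them. The bags containing a given node still form an
interval, because its old interval meets the old interval of each of its parents.
Therefore
\begin{equation}\label{eq:sep}
 (B_1\cup\dots\cup B_i)\cap B_{i+1}=B_i\cap B_{i+1}\qquad(1\le i<L).
\end{equation}

We claim that a good $U$-type exists iff there are good $B_i$-types $t_i$,
$1\le i\le L$, such that consecutive ones agree. Given a good $U$-type, take its
restrictions to the bags and use \eqref{eq:local}. Given $t_1,\dots,t_L$, glue
them from left to right. A $(B_1\cup\dots\cup B_i)$-type that restricts to
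$t_1,\dots,t_i$ agrees with $t_{i+1}$ by \eqref{eq:sep}, so
Lemma~\ref{lem:glue} applies at each step. The final $U$-type restricts to every
$t_i$. It is good by \eqref{eq:local}, since $\varphi$ lies in some bag and each
$N(g)$ is contained in some bag.

By Lemma~\ref{lem:type} it remains to search for a path through a layered graph.
Its $i$th layer consists of the good $B_i$-types, and its edges lead from a type
to the agreeing types of the next layer. Each bag has at most $\nu_h$ types of
height $h$, where $\nu_0=2^q$ and $\nu_{h+1}=2^{q+\nu_h}$. So the graph can be
built and searched in time $f(k+d)\cdot|\varphi|^{O(1)}$ for a computable $f$.
\qed
\end{proof}

\subsection*{Intractable fragments of CTL-SAT}

Let $\mathcal F=C_1\land\dots\land C_m$ be a CNF formula in the variables
$x_1,\dots,x_n$. We may assume that $m\ge1$, that $n\ge2$, and that no clause is
empty or contains a variable together with its negation. We use a \emph{bit} $b$,
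a \emph{clock} $c$, and a \emph{start} proposition $s$. In the intended model the
clock alternates, and $b$ shows the value of $x_i$ at the $i$th step. Put
\[
 c_i:=\begin{cases}c&\text{if $i$ is odd,}\\ \neg c&\text{if $i$ is even,}\end{cases}
 \qquad\quad
 \ell_{j,i}:=\begin{cases}b&\text{if $x_i$ is a literal of $C_j$,}\\
   \neg b&\text{if $\neg x_i$ is a literal of $C_j$,}\\
   \bot&\text{otherwise.}\end{cases}
\]
The core of the reduction is the formula
\[
 \scan:=\bigwedge_{j=1}^{m}\bigwedge_{i=1}^{n}
   \Bigl((M_{j,i}\land c_i)\to(\ell_{j,i}\lor M_{j,i+1})\Bigr).
\]
The \emph{marker} $M_{j,i}$ is meant to say that $C_j$ is waiting for the value
of $x_i$. When this value arrives, either it satisfies $C_j$ or the clause has to
wait for the next one. We set $M_{j,1}:=s$ and $M_{j,n+1}:=\bot$. For
$2\le i\le n$ the marker contains a fresh proposition $y_{j,i}$ and depends on the
fragment:
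\begin{align*}
 \varphi_{\AF}&:=s\land c\land\EG\,\scan,
   &&\text{with } M_{j,i}:=\AF(c_i\land y_{j,i}),\\
 \varphi_{\AG}&:=s\land c\land\AG(\scan\land\tick),
   &&\text{with } M_{j,i}:=\AG\,y_{j,i}.
\end{align*}
In the first formula the markers themselves force the clock to advance. In the
second this is the task of
\[
 \tick:=\bigwedge_{i=2}^{n}\bigl(z_{i-1}\to\EF(c_i\land z_i)\bigr),
\]
where $z_1:=s$ and $z_2,\dots,z_n$ are fresh propositions.

\begin{lemma}\label{lem:sound}
If $\varphi_{\AF}$ or $\varphi_{\AG}$ is satisfiable, then so is $\mathcal F$.
\end{lemma}

\begin{proof}
Let $v_1$ be a world satisfying the formula in question. We first find worlds
$v_2,\dots,v_n$ such that $\scan$ holds at all of $v_1,\dots,v_n$ and, for all $j$
and $2\le i\le n$,
\begin{equation}\label{eq:step}
 v_{i-1}\models M_{j,i}\quad\Longrightarrow\quad v_i\models M_{j,i}\land c_i.
\end{equation}

For $\varphi_{\AG}$, use $\tick$ to choose successively a world
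$v_i\models c_i\land z_i$ that is reachable from $v_{i-1}$. Then \eqref{eq:step}
holds because $\AG\,y_{j,i}$ is inherited by reachable worlds.

For $\varphi_{\AF}$, fix a path from $v_1$ along which $\scan$ holds. Starting at
the position of $v_{i-1}$, follow this path up to the first position where $c_i$
holds, and let $v_i$ be the world there. If there is no such position, stay and
let $v_i=v_{i-1}$. Note that this choice does not depend on $j$. Now suppose that
$v_{i-1}\models\AF(c_i\land y_{j,i})$. Then the position exists, so
$v_i\models c_i$. Moreover, $c_i$ is false on the way from $v_{i-1}$ until just
before $v_i$. Hence a path from $v_i$ that avoids $c_i\land y_{j,i}$ would extend
backwards to such a path from $v_{i-1}$, which does not exist. This proves
\eqref{eq:step}.

In both cases make $x_i$ true iff $v_i\models b$. If this assignment falsified a
clause $C_j$, then $v_i\not\models\ell_{j,i}$ for all $i$. We have
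$v_1\models M_{j,1}\land c_1$. Applying $\scan$ and \eqref{eq:step} in turn gives
$v_i\models M_{j,i}\land c_i$ and $v_i\models M_{j,i+1}$ for $i=1,\dots,n$. This
is impossible, since $M_{j,n+1}=\bot$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $\mathcal F$ is satisfiable, then so are $\varphi_{\AF}$ and $\varphi_{\AG}$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and for each $j$ an index $r_j$ such that the value
of $x_{r_j}$ satisfies $C_j$. Take a chain of worlds $w_1,\dots,w_n$ with a loop
at $w_n$. Let $s$ hold only at $w_1$, let $c$ hold at $w_k$ iff $k$ is odd, and
let $b$ hold at $w_k$ iff $x_k$ is true. Then $w_{r_j}\models\ell_{j,r_j}$ for all
$j$. We complete this structure in two ways.

\emph{The formula $\varphi_{\AF}$.} Let $y_{j,i}$ hold at $w_k$ iff $k=i\le r_j$.
For $k<n$ give $w_k$ a second successor $w'_{k+1}$, which has the same label as
$w_{k+1}$ and has only itself as a successor (Fig.~\ref{fig:comb}). It suffices to
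check $\scan$ at every $w_k$, since the chain then witnesses $\EG\,\scan$.

Let $w_k\models M_{j,i}\land c_i$. We claim that $k=i\le r_j$. For $i=1$ this
holds because $M_{j,1}=s$. For $i\ge2$ consider the path
$w_k,w'_{k+1},w'_{k+1},\dots$, or the path $w_n,w_n,\dots$ if $k=n$. The only
world on it that satisfies $c_i$ is $w_k$. So $\AF(c_i\land y_{j,i})$ forces
$w_k\models y_{j,i}$, which is the claim. If $i=r_j$, then
$w_k\models\ell_{j,i}$. If $i<r_j$, then both successors of $w_k$ satisfy
$c_{i+1}\land y_{j,i+1}$, and so $w_k\models M_{j,i+1}$.

\emph{The formula $\varphi_{\AG}$.} Here we add no worlds. Let $z_i$ hold only at
$w_i$, so that $\tick$ holds everywhere. Let $y_{j,i}$ hold at $w_k$ iff
\[
 k>i,\qquad\text{or}\qquad k\ge i-1\text{ and }i\le r_j.
\]
This condition is preserved when $k$ grows, so $\AG\,y_{j,i}$ and $y_{j,i}$ hold
at the same worlds. Let $w_k\models M_{j,i}\land c_i$. Since $k$ and $i$ have the
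same parity, either $k\ge i+2$ or $k=i\le r_j$; for $i=1$ the latter holds because
$M_{j,1}=s$. If $k=i=r_j$, then $w_k\models\ell_{j,i}$. In the remaining cases
$i<n$ and $w_k\models y_{j,i+1}$, and so $w_k\models M_{j,i+1}$. Thus $\scan$ holds
everywhere. \qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.9cm,y=1.1cm,>=stealth]
 \foreach \k in {1,2,3,4} \node (w\k) at (\k,0) {$w_{\k}$};
 \foreach \k in {2,3,4} \node (e\k) at (\k,-1) {$w'_{\k}$};
 \foreach \p/\k in {1/2,2/3,3/4}{
   \draw[->] (w\p) -- (w\k);
   \draw[->] (w\p) -- (e\k);
   \path[->] (e\k) edge[loop right] (e\k);}
 \path[->] (w4) edge[loop right] (w4);
\end{tikzpicture}
\caption{The model of $\varphi_{\AF}$ for $n=4$. The lower worlds keep the markers
from looking more than one step ahead.}\label{fig:comb}
\end{figure}

\begin{corollary}\label{cor:hard}
There is a constant $k_0$ such that, for every $T\not\subseteq\{\AX,\EX\}$, the
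problem $\CTLSAT(T)$ is $\NP$-hard on formulas $\varphi$ with $\td(\varphi)\le2$
and $\pw(\mathcal A_\varphi)\le k_0$. In particular, it is $\Wone$-hard with
parameter $\kappa$.
\end{corollary}

\begin{proof}
By the equivalences
\begin{align*}
 \EG\psi&\equiv\neg\AF\neg\psi, &
 \AF\psi&\equiv\neg\EG\neg\psi\equiv\mathsf A[\top\mathsf U\psi],\\
 \AG\psi&\equiv\neg\EF\neg\psi, &
 \EF\psi&\equiv\neg\AG\neg\psi\equiv\mathsf E[\top\mathsf U\psi],
\end{align*}
we can write $\varphi_{\AF}$ with any single one of $\AF,\EG,\AU$, and
$\varphi_{\AG}$ with any single one of $\AG,\EF,\EU$. The set $T$ contains one of
these six operators. So we obtain in polynomial time a formula $\varphi$ over $T$
of temporal depth two. By Lemmas~\ref{lem:sound} and~\ref{lem:complete} it is
satisfiable iff $\mathcal F$ is.

To bound the pathwidth, let $\theta_1,\dots,\theta_p$ be the implications of
$\scan$ in lexicographic order of $(j,i)$, followed in the case of
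$\varphi_{\AG}$ by those of $\tick$ in order of $i$. Each has a bounded number of
nodes. We bracket their conjunction from the left, as $\gamma_1=\theta_1$ and
$\gamma_h=\gamma_{h-1}\land\theta_h$. For $1\le h\le p$, let the $h$th bag consist
of
\begin{itemize}
\item all nodes of $\theta_h$, including its propositions,
\item the node $\gamma_h$ and, if $h>1$, the node $\gamma_{h-1}$,
\item the propositions $b,c,s$ and the boundedly many nodes of $\varphi$ outside
  $\gamma_p$.
\end{itemize}
Every node lies in some bag together with all its arguments. The nodes of the last
item lie in all bags. Each $\gamma_h$, each $y_{j,i}$, and each $z_i$ with $i\ge2$
lies in one bag or in two consecutive bags, and every other node lies in exactly
one. Hence this is a path decomposition, and its width is bounded by an absolute
constant $k_0$.

Finally, \textsc{Clique} is in $\NP$ and so reduces to SAT in polynomial time.
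Composing this with $\mathcal F\mapsto\varphi$ gives an fpt-reduction, since
$\kappa(\varphi)\le k_0+2$. \qed
\end{proof}

\section{Conclusion}

We have derived the classification of \cite{lms15} from a gluing lemma and from
one encoding of SAT with two choices of markers. The proof covers every set of CTL
operators, including $\{\AF\}$. It also shows that the dichotomy needs only the
assumption $\mathbf P\neq\NP$. Under this assumption the hard fragments have no
polynomial time algorithm even when the parameter is bounded by a suitable
constant.

We have not tried to optimize the constant $k_0$, nor the running time in
Corollary~\ref{cor:fpt}, where our bound is a tower of exponentials whose height
grows with the temporal depth. Natural next steps are to find the least pathwidth
at which hardness sets in, and to determine the exact complexity of each hard
fragment when the parameter is bounded.

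\end{document}
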